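\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Hard-Decision RPA Decoding of Reed-Muller Codes Can Need $2^{N^{\Omega(1)}}$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe for Reed-Muller (RM) codes repeats a projection step and a majority vote until its estimate stops changing. We ask how long this can go on, for the hard-decision decoder with one-dimensional projections. For second-order codes of sufficiently large blocklength $N$, we construct received words that are decoded to their unique nearest codeword, but only after at least $2^{N^\alpha}$ iterations, where $\alpha>0$ is a small absolute constant. We also construct words on which the decoder cycles with period at least $2^{N^\alpha}$. Both behaviours occur under every tie-breaking rule, and persist with high probability when the words are sent through a binary symmetric channel with any fixed crossover probability below $1/2$. The key step is to make the decoder iterate an arbitrary Boolean circuit, which also shows that it is PSPACE-complete to decide whether the uncapped decoder stops. For every order $r\geq2$ and sufficiently large minimum distance $d$, we obtain error patterns of weight below $2d$ that are corrected, but only with an iteration cap of at least $2^{d^\alpha/(r-1)}$.
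\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes \cite{reed,muller} consist of the truth tables of low-degree Boolean polynomials. They are now known to achieve the capacity of binary-input memoryless symmetric (BMS) channels \cite{kud,reeves,abbesandon}, which has added to the interest in decoding them efficiently.

Classical decoders include those of Reed \cite{reed}, Sidel'nikov and Pershakov \cite{sp}, and Dumer \cite{dumer}. The more recent Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa}, with its list variants, comes close to maximum likelihood (ML) performance in simulations on short low-rate codes. It decodes the projections of the received word, updates every bit by a majority vote, and starts again from the updated word. Ye and Abbe cap the number of iterations at $\lceil m/2\rceil$, for blocklength $N=2^m$, as a guard against infinite loops. They report that this many iterations typically suffice.

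The theory of the decoder has so far addressed situations in which it converges at once. Rameshwar and Lalitha \cite{rl} bound its error probability over the binary symmetric channel (BSC) through the event that every recursive call succeeds in one iteration. They refine the bound using two iterations for second-order codes, and propose the study of longer runs. Their guarantee was extended to BMS channels in \cite{frl}. Error patterns of weight below half the minimum distance are also removed in one iteration \cite{zch,rk}. For a soft-decision variant, fast convergence is explained in \cite{lrg} through an approximate density evolution model. We know of no result on how long a run can be. Does the iteration always stop? When it does reach the ML codeword, is some polynomial cap enough to get there?

In this paper, we answer both questions in the negative for the hard-decision decoder with one-dimensional projections, already for second-order codes. For large $N$, the decoder may need $2^{N^{\Omega(1)}}$ iterations to reach the ML codeword, it has cycles of that length, and deciding whether it stops is PSPACE-complete. No use is made of ties. The slow words also remain slow under BSC noise of any fixed level, so that there are $2^{N-o(N)}$ of them. By comparison, the $k$-means method has exponentially long runs \cite{vattani} that disappear under slight random perturbation \cite{amr}. Our results are asymptotic, with constants that we have not optimized, and they say nothing about typical channel outputs at practical blocklengths.

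The closest earlier results concern threshold networks. If the decoded projections were held fixed, aggregation would be the parallel update of a symmetric threshold network \cite[Sec.~III-A]{rpa}, and such networks have period at most two \cite{go}. They can carry out polynomial-space computations if one may choose large weights \cite{orponen}, or the graph and the update schedule \cite{gmst}. Circuit iteration has also been embedded in the simplex method \cite{fs}. In those works the instance supplies the wiring. The RPA decoder is one fixed rule for each blocklength, and it treats all coordinates alike. The wiring must therefore be stored in the error pattern itself, and must survive the decoder's attempts to correct it.

Our construction has three steps. We first build a non-codeword that the decoder reproduces, with small and nearly uniform margins. We then place many copies of it side by side and remove the errors from a sparse set $X$ of the copies. On such words, an RPA iteration becomes a simple operation on $X$, governed by the differences that occur often in $X$. Finally, we design sets on which this operation runs a given circuit, and clears every remaining error when the circuit halts.

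\section{Notation and Preliminaries}
\subsection{Notation}
We write a binary vector $\mathbf Y$ indexed by $\F_2^m$ as the \emph{word} $f(x)=(-1)^{Y_x}$. The all-zeros vector is thus the word $\one$. The symbol $\E$ denotes a uniform average, and $\ip fg:=\E fg$, so that a larger inner product means a smaller Hamming distance. We set $\partial_bf(x):=f(x)f(x+b)$. The expression $u=v\pm\epsilon$ means $|u-v|\leq\epsilon$. A subset of an $\F_2$-vector space is \emph{spanning} if it lies in no affine hyperplane, or equivalently, if it meets every affine hyperplane. It is \emph{Sidon} if no four distinct elements sum to zero. A Sidon set $Z$ obeys $|Z\cap(Z+a)|\leq2$ for $a\ne0$.

\subsection{Reed-Muller Codes}
The code $\RM(m,r)$ consists of the words $(-1)^{P}$, where $P\in\F_2[x_1,\dots,x_m]$ has degree at most $r$. It has blocklength $N=2^m$ and minimum distance $d=2^{m-r}$. We call the codewords of $\RM(m,1)$ \emph{affine} and those of $\RM(m,2)$ \emph{quadratic}.

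The \emph{rank} of a quadratic word $q=(-1)^P$ is the rank of its alternating form $P(x+y)+P(x)+P(y)+P(0)$. We use the following standard facts \cite[Ch.~15]{mws}. If $q$ has rank $\rho$, then $|\ip qL|\leq2^{-\rho/2}$ for all affine $L$, and the affine word $\partial_cq$ is constant for a fraction $2^{-\rho}$ of the directions $c$. If $q$ is non-constant, then $\E q\leq1/2$.

\subsection{The RPA Decoder}
We study the hard-decision decoder of \cite[Algorithms 1 and 2]{rpa}, which is the case of one-dimensional subspaces in \cite{rl}. Let $f$ be the current word and $r\geq2$. For $b\neq0$, the \emph{projection} along $b$ is $\partial_bf$, viewed as a word on $\F_2^m/\{0,b\}$. This quotient is identified linearly with $\F_2^{m-1}$. One iteration decodes each projection in $\RM(m-1,r-1)$ to an estimate $\widehat g_b$, and replaces $f$ by the word
\begin{equation}\label{eq:agg}
x\mapsto\operatorname{sign}\sum_{b\neq0}\widehat g_b(x)f(x+b).
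\end{equation}
We call the summands \emph{votes}. Their number is odd, so the sum is never zero. The decoder returns its current word when an iteration changes nothing, or after $M$ iterations. The same cap $M$ is used in all recursive calls.

For $r=2$, the estimates come from the Fast Hadamard Transform (FHT) decoder: $\widehat g_b$ is an affine word $L$ that maximizes $\ip{\partial_bf}{L}$. We may maximize over all affine words on $\F_2^m$, since those that are not invariant under translation by $b$ are orthogonal to $\partial_bf$.

We write $f\to g$ if one second-order iteration maps $f$ to $g$ \emph{however the FHT decoder breaks its ties}. Every quadratic word obeys $q\to q$. Multiplying the input by a codeword multiplies every possible output by that codeword, so we take $\one$ to be the transmitted codeword.

\section{Main Results}
Our first theorem concerns second-order codes.

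\begin{theorem}\label{thm:main}
There is a constant $\alpha>0$ such that, for all sufficiently large $m$, each of the following exists for $\RM(m,2)$:
\begin{enumerate}
\item[(i)] a path of distinct words $f_0\to f_1\to\dots\to f_T=\one$, with $T\geq2^{N^\alpha}$;
\item[(ii)] a cycle of distinct words $f_0\to f_1\to\dots\to f_{T-1}\to f_0$, with $T\geq2^{N^\alpha}$.
\end{enumerate}
In both cases, $f_0$ has at most $\frac N2(1-N^{-1/20})$ errors, and $\one$ is its unique nearest codeword. Further, fix $p\in(0,\frac12)$, and let $\widetilde f$ be the output of a $\mathrm{BSC}(p)$ with input $f_0$. With probability tending to $1$ as $m\to\infty$, we have $\widetilde f\to f_1$, and $\one$ is the unique nearest codeword to $\widetilde f$.
\end{theorem}

By \cite{rl}, one iteration removes BSC$(p)$ noise from a second-order codeword with high probability once $1-2p$ exceeds a constant multiple of $(m/N)^{1/4}$. The words $f_0$ thus carry fewer errors than the decoder can typically correct in a single iteration. The last part of the theorem also shows that slow words are numerous.

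\begin{corollary}
There are $2^{N-o(N)}$ words whose unique nearest codeword in $\RM(m,2)$ is $\one$, and which the uncapped decoder takes to $\one$ after no fewer than $2^{N^\alpha}$ iterations.
\end{corollary}
\begin{proof}
A set containing the BSC$(p)$ output with probability tending to $1$ has at least $2^{(h_b(p)-o(1))N}$ elements, where $h_b$ is the binary entropy function. Now take $p$ arbitrarily close to $1/2$.
\end{proof}

Next, we show that the outcome of a long run is hard to predict by any means.

\begin{theorem}\label{thm:pspace}
Fix any deterministic polynomial-time rule for breaking FHT ties. Given a word of length $N=2^m$, listed in full, it is PSPACE-complete to decide whether the uncapped RPA decoder for $\RM(m,2)$ stops on it.
\end{theorem}

For higher orders, slow convergence occurs within a factor of four of the weight $d/2$ below which one iteration always suffices.

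\begin{theorem}\label{thm:higher}
There is a constant $d_0$ such that the following holds for every $\RM(m,r)$ with $r\geq2$ and $d\geq d_0$. There are an integer $T\geq2^{d^\alpha}$ and a word with fewer than $2d$ errors, having $\one$ as a nearest codeword, on which the RPA decoder with cap $M$ returns $\one$ if and only if $M^{r-1}\geq T$. This holds however ties are broken.
\end{theorem}

The order $r$ may grow with $m$ here. For instance, at $r=\lfloor m/2\rfloor$ the required cap is still $2^{N^{\Omega(1)}}$.

For second-order codes, the long runs depend on all bits being updated at the same time. The usual potential argument for bit flipping \cite{ss} shows this.

\begin{proposition}
Modify the decoder for $\RM(m,2)$ so that each iteration flips only one of the bits that \eqref{eq:agg} would flip. Then it stops after fewer than $N^2/4$ flips, on every input.
\end{proposition}
\begin{proof}
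Each of the $N-1$ projections is within distance $N/4$ of $\RM(m-1,1)$. A flipped bit lies in a coordinate where more than half of the projections disagree with their estimates. The flip therefore lowers the sum of the distances from the projections to their estimates, and decoding the projections afresh cannot raise this sum.
\end{proof}

\subsection{Organization of the Paper}
Section \ref{sec:second} establishes a simulation theorem for second-order codes, and deduces Theorems \ref{thm:main} and \ref{thm:pspace} from it. Section \ref{sec:higher} carries the slow words through the recursion, which proves Theorem \ref{thm:higher}.

\section{Analysis on Second-Order RM Codes}\label{sec:second}
We begin with a quantitative form of the relation $f\to g$.

\begin{definition}
Let $0<\gamma<1/2$. We write $f\Rightarrow_\gamma g$ if there are affine words $(L_b:b\in\F_2^m)$ and a set $\mathcal B\ni0$ of at most $\gamma^2N$ directions such that
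\begin{enumerate}
\item[(M1)] $\ip{\partial_bf}{L_b}\geq\ip{\partial_bf}{L}+\gamma$, for all $b\notin\mathcal B$ and all affine $L\neq L_b$;
\item[(M2)] $g(x)\,\E_b[L_b(x)f(x+b)]\geq\gamma$, for all $x$.
\end{enumerate}
\end{definition}

This implies $f\to g$. Indeed, $\widehat g_b=L_b$ outside $\mathcal B$, so the sum in \eqref{eq:agg} differs from $\sum_bL_b(x)f(x+b)$ by at most $2\gamma^2N<\gamma N$.

The computations that we simulate have the following form. A \emph{network} has finitely many \emph{variables}, each with a phase in $\{0,1\}$, and at least one \emph{clause}. A clause has two input variables of the same phase, possibly equal, and an output variable of the other phase. One variable, the \emph{halting variable}, is the input of no clause. The \emph{size} of the network is the number of variables and clauses.

A \emph{run} starts from a set $Z_0$ of variables of phase $0$. A clause \emph{fires} at time $s$ if both its inputs lie in $Z_s$, and $Z_{s+1}$ is the set of outputs of the clauses that fire. Let $s^*\leq\infty$ be the first time at which $Z_s$ contains the halting variable.

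\begin{theorem}\label{thm:sim}
There is a constant $C$ with the following property. For every run of a network of size $n$ and every $m\geq C\log_2n$, there are $\gamma\in[N^{-1/20},1/n]$ and words $f_s\neq\one$ on $\F_2^m$, indexed by the integers $0\leq s\leq s^*$, such that
\begin{enumerate}
\item[(a)] $f_s\Rightarrow_\gamma f_{s+1}$ for $s<s^*$, and $f_{s^*}\Rightarrow_\gamma\one$ if $s^*<\infty$;
\item[(b)] $f_s=f_{s'}$ if and only if $Z_s=Z_{s'}$ and $s\equiv s'\pmod2$;
\item[(c)] $\E f_s\geq\gamma$, $\ip{f_s}{f_{s'}}\geq-1/4$, and $\ip{f_s}{q}\leq\E f_s-\gamma$ for all quadratic $q\neq\one$.
\end{enumerate}
The word $f_0$ can be computed from the network and $Z_0$ in time polynomial in $N$.
\end{theorem}

The next four subsections prove this theorem.

\subsection{A Stable Non-Codeword}
The following proposition supplies the word from which all our error patterns are made.

\begin{proposition}\label{prop:beta}
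Let $j$ be odd and sufficiently large. Set $J=2^j$ and $\eta=J^{-10}$, and let $t$ be the least odd integer that is at least $800\ln(4J)$. There is a $\kappa\in[\frac1{2J},\frac1J]$ such that every space $W=\F_2^{m'}$ with $m'\geq8t+41j$ carries a word $\beta$, affine words $(\Lambda_b:b\in W)$, and a set of \emph{bad} directions, containing $0$ and of density at most $\eta$, with the following properties.
\begin{enumerate}
\item[(B1)] $|\ip\beta L|\leq\eta$ for all affine $L$, and $\ip\beta q\leq2t\kappa$ for all quadratic $q$.
\item[(B2)] If $b$ is not bad, then $|\E\,\partial_b\beta|\leq\eta$ and $\kappa_b:=\ip{\partial_b\beta}{\Lambda_b}\in[0.85\kappa,1.2\kappa]$. Also, $\ip{\partial_b\beta}{L}\leq\kappa_b-\frac\kappa{2t}$ for all affine $L\neq\Lambda_b$.
\item[(B3)] For all $w$, we have $|\E_b\Lambda_b(w)|\leq\eta$, and $\nu(w):=\E_b[\Lambda_b(w)\beta(w+b)]$ obeys $\frac\kappa{2t}\leq\beta(w)\nu(w)\leq2t\kappa$.
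\end{enumerate}
Both $\kappa$ and $\beta$ can be computed in time polynomial in $|W|$.
\end{proposition}

The word $\beta$ will be locally a majority of $t$ codewords, arranged so that different projections lock on to different codewords. A helper lemma provides the arrangement. Let $G$ be the field with $J$ elements.

\begin{lemma}\label{lem:sets}
In time polynomial in $J$, one can construct spanning sets $S_a\subseteq G$, for $a\in G$, such that
\begin{enumerate}
\item[(S1)] $S_a+a=S_a$, and every point of $G$ lies in exactly $t$ of the sets;
\item[(S2)] $0.9t\leq|S_a|<|S_0|\leq1.15t$, for $a\neq0$;
\item[(S3)] $|S_{a'}\cap(S_{a'}+a)|\leq4$, for $a\notin\{0,a'\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first find a Sidon set $Z\subseteq G\setminus\{0\}$ of size $t$ with
\begin{equation}\label{eq:bias}
\Big|\sum_{z\in Z}\chi(z)\Big|\leq t/20\quad\text{for every non-trivial additive character }\chi.
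\end{equation}
Add points one at a time, avoiding $0$ and all sums of three earlier points (repetitions allowed). At most $t^3$ points are excluded at each step. Adding a uniformly random point multiplies the potential $\sum_{\chi\ne1}\cosh(\frac1{20}\sum_{z\in Z}\chi(z))$ by $\cosh\frac1{20}\leq e^{1/800}$ on average. Some allowed point hence multiplies it by at most $e^{1/800}/(1-t^3/J)$. The final potential is at most $2Je^{t/800}$, which gives \eqref{eq:bias} by the choice of $t$.

For $a\neq0$, let $\delta_a(u):=u^3+(u+a)^3=au^2+a^2u+a^3$, and let $S_a':=\delta_a^{-1}(Z)$. The map $\delta_a$ is $\F_2$-affine, its fibres are the pairs $\{u,u+a\}$, and its image is an affine hyperplane. So $S'_a+a=S_a'$, and \eqref{eq:bias} gives $|S'_a|=t\pm t/20$. Cubing permutes $G$ because $j$ is odd, so every point lies in exactly $t$ of the sets $S_a'$. For $a'\neq0$ and $a\notin\{0,a'\}$, the sum $\delta_{a'}(u)+\delta_{a'}(u+a)$ is a non-zero constant. As $Z$ is Sidon, (S3) holds for $S'_{a'}$.

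Every affine hyperplane contains at least $0.4t$ points of $S_a'$. If the hyperplane is not invariant under translation by $a$, it contains half of $S_a'$. Otherwise it is the preimage under $\delta_a$ of a flat of codimension two, and by \eqref{eq:bias} this flat contains at least $0.2t$ points of $Z$.

It remains to create $S_0$. Fix $z_0\in Z$. The pairs $\{u,u'\}$ with $u^3+u'^3=z_0$ partition $G$, and their sums $u+u'$ are distinct. Choose $\lceil0.55t\rceil$ of these pairs one at a time. We require that neither new point is a sum of three earlier points, and that the sum of the new points is not a sum of two earlier points. This excludes $O(t^3)$ pairs. As long as the chosen points lie in a hyperplane, take one of the at least $J/4$ pairs not contained in it. The union $S_0$ of the chosen pairs is then spanning and Sidon.

Finally, delete each chosen pair $\{u,u'\}$ from $S'_{u+u'}$, and call the resulting sets $S_a$. Each set loses at most two points, so it still meets every affine hyperplane. Each point still lies in exactly $t$ sets, now counting $S_0$.
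\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
Let $\rho=2t+20j$ and $h=\rho+2t$. Write $W=G\times V$, where $V=\F_{2^h}\times\F_{2^h}\times\F_2^{m'-j-2h}$. As in the construction of Delsarte and Goethals \cite{dg}, we use linearized polynomials to obtain quadratic words of high rank. Pick distinct elements $\xi_a\in\F_{2^h}$, for $a\in G$, and set
\[
y_a(v_1,v_2,v_3):=(-1)^{\operatorname{Tr}\left(v_2\sum_{i=0}^{2t-1}\xi_a^iv_1^{2^i}\right)},\qquad y_U:=\prod_{a\in U}y_a.
\]
If $1\leq|U|\leq2t$, the coefficients $\sum_{a\in U}\xi_a^i$ are not all zero, by the Vandermonde determinant. The $\F_2$-linear map of $v_1$ in the exponent of $y_U$ then has at most $2^{2t-1}$ roots, so $y_U$ has rank at least $2\rho$.

Let $I_u:=\{a:u\in S_a\}$, a set of size $t$, and define
\[
\beta(u,v):=\operatorname{sign}\sum_{a\in I_u}y_a(v),\qquad\Lambda_{(a,c)}(u,v):=\partial_cy_a(v).
\]
Let $\mathcal U$ be the family of all odd-sized subsets of the sets $I_u$. The Fourier expansion of the majority function \cite[Chs.~2 and 5]{donnell} gives $\beta(u,v)=\sum_{U\in\mathcal U}\mu_u(U)y_U(v)$, where $\mu_u(U)=0$ unless $U\subseteq I_u$. With $A:=2^{1-t}\binom{t-1}{(t-1)/2}$, we have
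\[
\mu_u(\{a\})=A\ \ (a\in I_u),\qquad|\mu_u(U)|\leq A,\qquad\sum_U|\mu_u(U)|\leq2^{t/2},\qquad\tfrac12\leq tA^2\leq1.
\]
Put $\kappa:=tA^2/J$. Call $(a,c)$ bad if $\partial_cy_U$ or $\partial_c(y_Uy_{U'})$ is constant for some distinct $U,U'\in\mathcal U$. The density of bad directions is at most $(J2^t)^22^{-2\rho}\leq\eta$.

\emph{Property (B1).} The first bound follows from $2^{t/2-\rho}\leq\eta$. For the second, the restrictions $q(u,\cdot)$ all have the same alternating form. Rank is subadditive, so $q(u,\cdot)y_U$ has rank below $\rho$ for at most one $U\in\mathcal U$. That set contributes at most $A\max_a|S_a|/J\leq1.15\kappa/A\leq1.15t\kappa$. The others contribute at most $2^{t/2-\rho/2}\leq\eta$ in all.

\emph{Property (B2).} Let $b=(a,c)$ not be bad, and expand both factors of $\partial_b\beta$. The terms with $U\neq U'$ contribute at most $2^{t-\rho}\leq\eta$ to the inner product with any affine $L$. The words $\partial_cy_U$ are, up to sign, distinct non-trivial characters of $V$. Hence, if $L(u,v)=\ell(u)\partial_cy_U(v)$ for some $U\in\mathcal U$ and some affine $\ell$, then
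\[
\ip{\partial_b\beta}{L}=\E_u\big[\ell(u)\mu_u(U)\mu_{u+a}(U)\big]\pm\eta.
\]
For every other affine $L$, including $L=\one$, we have $|\ip{\partial_b\beta}{L}|\leq\eta$.

For $L=\Lambda_b$, the main term is $\frac\kappa t|S_a|$. In all other cases it is at most $\frac\kappa t(|S_a|-1)$. Indeed, if $U=\{a\}$ and $\ell\neq\one$, then $\ell$ takes the value $-1$ on the spanning set $S_a$. If $U$ contains some $a'\neq a$, then the main term is at most $\frac\kappa t|S_{a'}\cap(S_{a'}+a)|$, and we apply (S3) when $a\neq0$ and (S2) when $a=0$. Together with (S2), this proves (B2).

\emph{Property (B3).} We have $|\E_c\Lambda_{(a,c)}(u,v)|=|\E y_a|\leq\eta$. Next,
\[
\E_c\big[\Lambda_{(a,c)}(u,v)\beta(u+a,v+c)\big]=y_a(v)\ip{y_a}{\beta(u+a,\cdot)}=y_a(v)\mu_{u+a}(\{a\})\pm\eta.
\]
By (S1), $a\in I_{u+a}$ if and only if $a\in I_u$. Thus $\nu(u,v)=\frac AJ\sum_{a\in I_u}y_a(v)\pm\eta$. The sum has sign $\beta(u,v)$ and absolute value between $1$ and $t$. Since $A/J\geq\kappa/t$ and $tA/J\leq t\kappa$, we obtain (B3).
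\end{proof}

\subsection{The FHT and Aggregation Steps on Partly Corrected Words}
Let $\Gamma$ be an $\F_2$-vector space with $|\Gamma|\leq J^2$, and suppose that $\tau:=\kappa|\Gamma|\geq100t$. For $X\subseteq\Gamma$, define a word on $\Gamma\times W$ by
\[
f_X(x,w):=\begin{cases}1,&x\in X,\\ \beta(w),&x\notin X.\end{cases}
\]
In each projection, the error-free part competes with $\beta$. The next lemma shows that $\beta$ acts as a threshold of about $\tau$ in this competition.

\begin{lemma}\label{lem:step}
Let $X,X',D\subseteq\Gamma$, with $|X|\leq|\Gamma|/100$, and with $|D|\leq|\Gamma|/100$ unless $X'=\Gamma$. Put $n_D(x):=|\{a\in D:x+a\in X\}|$. Suppose that
\begin{enumerate}
\item[(i)] for $a\in D$, the set $X\cap(X+a)$ is spanning and has at least $1.4\tau$ points;
\item[(ii)] for $a\notin D$, it has at most $0.8\tau$ points;
\item[(iii)] $n_D(x)\geq3t\tau$ for $x\in X'$, and $n_D(x)\leq\tau/(5t)$ for $x\notin X'$.
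\end{enumerate}
Then $f_X\Rightarrow_\gamma f_{X'}$, with $\gamma=1/|\Gamma|$.
\end{lemma}
\begin{proof}
Let $\epsilon:=\eta|\Gamma|\leq J^{-8}$. Let $\mathcal B$ consist of the directions $(a,b)\in\Gamma\times W$ with $b$ bad; its density is at most $\eta\leq\gamma^2$. Set $L_{(a,b)}:=\one$ for $a\in D$, and $L_{(a,b)}(x,w):=\Lambda_b(w)$ for $a\notin D$.

Fix $(a,b)\notin\mathcal B$. Let $P:=X\cap(X+a)$ and $P':=\Gamma\setminus(X\cup(X+a))$, so that $|P'|\geq0.98|\Gamma|$. By (B1) and (B2), for affine $\ell$ on $\Gamma$ and affine $L$ on $W$,
\[
|\Gamma|\,\ip{\partial_{(a,b)}f_X}{\ell L}=\begin{cases}\sum_{x\in P}\ell(x)\pm\epsilon,&L=\one,\\[2pt] \ip{\partial_b\beta}{L}\sum_{x\in P'}\ell(x)\pm\epsilon,&L\text{ non-constant}.\end{cases}
\]
These two cases cover all affine words on $\Gamma\times W$. In the second case, the choice $\ell=\one$, $L=\Lambda_b$ has its main term in $[0.83\tau,1.2\tau]$. Any other word with $\ell=\one$ has a main term smaller by at least $0.49\tau/t$. A non-constant $\ell$ sums to zero over $\Gamma$, and so gives at most $0.024\tau$.

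If $a\notin D$, every main term in the first case is at most $0.8\tau$. If $a\in D$, the word $\one$ has main term $|P|\geq1.4\tau$, and every other word in the first case has at most $|P|-2$, because $P$ is spanning. Either way, the main term of $L_{(a,b)}$ exceeds all others by at least $2$, which gives (M1).

For the aggregation step, let $n'(x):=|\{a\notin D:x+a\notin X\}|$. By (B1) and (B3),
\[
|\Gamma|\,\E_{(a,b)}\big[L_{(a,b)}(x,w)f_X(x+a,w+b)\big]=n_D(x)+n'(x)\nu(w)\pm\epsilon.
\]
For $x\in X'$, this is at least $3t\tau-2t\tau-\epsilon\geq1$. For $x\notin X'$, we have $n'(x)\geq0.98|\Gamma|$, so its product with $\beta(w)$ is at least $0.49\tau/t-0.2\tau/t-\epsilon\geq1$. This gives (M2).
\end{proof}

\subsection{An Array That Runs a Network}
Fix a network of size $n$. Let $\lambda$ be the least power of $2$ with odd exponent that exceeds both $n$ and a sufficiently large absolute constant. We choose
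\[
R=\lambda^2,\qquad Q=\lambda^{100},\qquad J=\lambda^{499},\qquad|\Gamma|=\lambda^{500},\qquad\sigma=\lceil0.35\tau\rceil.
\]
Then $j$ is odd, $t=O(\log\lambda)$, $\tau\in[\lambda/2,\lambda]$ and $\sigma\in[\lambda/6,\lambda]$. In particular, the assumptions of the previous subsection hold.

The set $X$ will be drawn as a two-dimensional array, in which a cell stands for the sum of a row label and a column label. Each cell is \emph{on} or \emph{off} at each time $s\leq s^*$. Two rows that are on in many common columns produce a frequent difference, and by Lemma \ref{lem:step} each of them then votes for its own cells in the other. We use this to let a state row recall stored patterns, in the manner of an associative memory \cite{willshaw}. The array has four kinds of components, and all cells not mentioned are off.

\begin{enumerate}
\item \emph{Planes and state rows.} Take $R$ copies of the network. For each copy $i$ and variable $z$, create a \emph{plane} $K_{i,z}$ of $Q^2$ columns, identified with $\F_Q^2$. The planes are disjoint, except that all copies share one plane $K$ for the halting variable. Copy $i$ has a \emph{state row} $\star_i$, which is on throughout $K_{i,z}$ when $z\in Z_s$.

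\item \emph{Patterns.} For each copy $i$ and each clause, with inputs $z,z'$ and output $z''$, reserve $R$ slopes in the plane $K_{i,z''}$. No slope of a plane is reserved twice. For each of the $RQ$ lines with these slopes, create a row, called a \emph{pattern}. Its columns are those of the line, a \emph{read set} of $\sigma$ columns in $K_{i,z}$, and a read set of $\sigma$ columns in $K_{i,z'}$. All read sets are pairwise disjoint. The pattern is on in its columns when $s\bmod2$ is the phase of $z$. There is room for these choices, as a plane needs at most $\lambda^5$ slopes and $2\lambda^4Q$ columns for read sets.

\item \emph{Clocks.} For each pattern $\mathsf p$ and each of its columns $\mathsf c$, create a \emph{clock}. It consists of two \emph{halves} $O\ni\mathsf p$ and $O'$, of $R$ rows each, all new except for $\mathsf p$. In column $\mathsf c$, the rows of $O$ are on when $\mathsf p$ is, and the rows of $O'$ are on at the other times.

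\item \emph{Blocks.} For each clock and each $(\mathsf o,\mathsf o')\in O\times O'$, create an $R\times R$ \emph{block} that is always on. Its columns are new, and its rows are $\mathsf o$, $\mathsf o'$ and $R-2$ new rows.
\end{enumerate}

At time $s$, we call the following pairs \emph{linked}:
\begin{itemize}
\item two rows, or two columns, of the same block;
\item the row $\star_i$ and any pattern of copy $i$ whose clause fires at time $s$;
\item if $s=s^*$, any two state rows, and any two columns of $K$.
\end{itemize}
The \emph{overlap} of two rows is the set of columns in which both are on, and likewise for two columns. A \emph{frame} is any of the following sets: the rows of a block, the columns of a block, a read set, the plane $K$, or the set of state rows. Finally, the \emph{support} of a cell $(\mathsf r,\mathsf c)$ is the number of cells that are on among the cell itself, the cells $(\mathsf r',\mathsf c)$ with $\mathsf r'$ linked to $\mathsf r$, and the cells $(\mathsf r,\mathsf c')$ with $\mathsf c'$ linked to $\mathsf c$.

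\begin{lemma}\label{lem:array}
At every time $s\leq s^*$, the following hold.
\begin{enumerate}
\item[(a)] The overlap of a linked pair has size at least $2\sigma$ and contains a frame. The overlap of an unlinked pair has size at most $2$, except that $\star_i$ and a pattern of copy $i$ may have overlap of size $\sigma$.
\item[(b)] If $s<s^*$, every cell that is on at time $s+1$ has support at least $R$ at time $s$, and every other cell has support at most $3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the patterns that are on in their columns at time $s$. They have their read sets in planes of phase $s\bmod2$, and their lines in planes of the other phase. Read sets are disjoint and distinct lines meet at most once. So any two of these patterns share at most one column, and any two columns lie in at most one of them.

(a) State rows are on only in planes of phase $s\bmod2$. The overlap of $\star_i$ with a pattern is therefore empty if the pattern belongs to another copy, and otherwise consists of the read sets of those inputs that lie in $Z_s$. It has size $2\sigma$ exactly when the clause fires. The other linked pairs are immediate from the construction.

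Two rows that share a block column are linked. In the planes, the new rows of a block are never on, the new rows of a clock are on in at most one column, and two state rows meet only in $K$, at time $s^*$. This settles all pairs of rows. A block column and a column outside that block can share only the rows $\mathsf o,\mathsf o'$. Two unlinked plane columns share at most one pattern and one state row.

(b) First let $\mathsf c$ be a block column. If $\mathsf r$ is a row of that block, the cell is always on and has support at least $R$. Otherwise, the cell is always off and only $\mathsf o,\mathsf o'$ can contribute.

Now let $\mathsf c$ be a plane column. It is linked to no column, since $s<s^*$. There are three cases.
\begin{itemize}
\item The row $\mathsf r$ is a new row of a block. Then the cell is always off, and again only $\mathsf o,\mathsf o'$ can contribute.
\item The row $\mathsf r$ is $\star_i$. The cell is on at time $s+1$ exactly when $\mathsf c$ lies in the output plane of a clause of copy $i$ that fires. Then one line of each of the $R$ reserved slopes passes through $\mathsf c$, and the support is at least $R$. Otherwise, only the cell itself and one read set can contribute.
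\item The row $\mathsf r$ belongs to a clock; this includes the patterns. The cell is on at time $s+1$ exactly when $\mathsf r$ belongs to a clock for column $\mathsf c$ whose other half is on at time $s$. Then the support is at least $R$. Otherwise, only the cell itself, one state row and one pattern can contribute.\qedhere
\end{itemize}
\end{proof}

\subsection{Embedding the Array}
Let $\Omega$ be the set of all rows and columns, regarded as a basis of $\F_2^\Omega$. We identify the cell $(\mathsf r,\mathsf c)$ with the vector $\mathsf r+\mathsf c$. Let $\cX_s$ be the set of cells that are on at time $s$, and let $\cD_s$ consist of $0$ and the sums of the pairs linked at time $s$.

Let $\cX$ be the set of all cells mentioned in the construction, including every cell of $\star_i$ in a plane of copy $i$. Let $\cD$ consist of $0$, the sums of two rows or two columns of a block, and the sums $\star_i+\mathsf p$, for patterns $\mathsf p$ of copy $i$. These two sets do not depend on the run. We have $\cX_s\subseteq\cX$ for $s\le s^*$, and $\cD_s\subseteq\cD$ for $s<s^*$. There are at most $\lambda^5Q$ patterns, $2\lambda^5Q^2$ clocks and $2\lambda^9Q^2$ blocks. Hence $|\cX|$, $|\cD|$, $|\Omega|$ and the number of frames are all at most $\lambda^{214}$.

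We now map the array into $\Gamma$. The size of $\Gamma$ was chosen so that few sums collide during the run, while the many pairs linked at time $s^*$ send votes to every point.

\begin{lemma}\label{lem:embed}
In time polynomial in $\lambda$, one can find a linear map $\varphi:\F_2^\Omega\to\Gamma$ such that
\begin{enumerate}
\item[(E1)] $\varphi$ is injective on $\cX$ and on $\cD$;
\item[(E2)] each fibre of $\varphi$ contains at most $32$ elements of $\Sigma:=(\cX+\cX)\cup(\cX+\cD)$;
\item[(E3)] the image of every frame is spanning;
\item[(E4)] $\varphi(K)+\varphi(K)+\varphi(K)=\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $K$ into equal parts $K_1,K_2$, and view $\Gamma$ as a field. Define $\varphi$ on $K_2$ and on $\Omega\setminus K_2$ by evaluating two independent random polynomials of degree below $2000$ at distinct points. The values on $\Omega$ are then uniform and $2000$-wise independent.

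Elements of $\Sigma$ have weight at most $4$. Thus (E1) fails with probability at most $\lambda^{428-500}$. Any $33$ vectors include $7$ that are affinely independent, and $7$ such elements of $\Sigma$ have a common image with probability $|\Gamma|^{-6}$. So (E2) fails with probability at most $(2\lambda^{428})^7\lambda^{-3000}=128\lambda^{-4}$.

A sum of $2000$-wise independent indicators with mean $\mu\geq1$ vanishes with probability $O(\mu^{-1000})$ \cite{br}. A frame has at least $\lambda/6$ elements, so its image misses a given affine hyperplane with probability $O(\lambda^{-1000})$. A union bound over the frames and the fewer than $2\lambda^{500}$ hyperplanes handles (E3).

For (E4), note that $K_1+K_1\subseteq\cX+\cX$. Hence (E2) implies $|\varphi(K_1+K_1)|\geq\binom{Q^2/2}{2}/32\geq\lambda^{400}/300$. Condition on any values on $K_1$ for which this last bound holds. For each $x\in\Gamma$, the number of $\mathsf c\in K_2$ with $\varphi(\mathsf c)\in x+\varphi(K_1+K_1)$ has mean at least $\lambda^{100}/600$. The same tail bound, with a union bound over $x$, shows that all these numbers are positive with probability $1-o(1)$.

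Some pair of polynomials therefore satisfies all four properties. There are only $|\Gamma|^{4000}$ pairs, and each can be tested in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
For $C$ large enough, we can write $\F_2^m=\Gamma\times W$ with $W$ as in Proposition \ref{prop:beta}. Then $N\geq J^{40}\geq|\Gamma|^{20}$, so $\gamma:=1/|\Gamma|$ lies in $[N^{-1/20},1/n]$. Put $X_s:=\varphi(\cX_s)$ and $f_s:=f_{X_s}$. Since $\beta\neq\one$ and $X_s\neq\Gamma$, we have $f_s\neq\one$. By (E1), the word $f_s$ determines $\cX_s$, whose state rows record $Z_s$ and whose clocks record $s\bmod2$. Conversely, these two data determine $\cX_s$. This proves (b). The running time follows from Proposition \ref{prop:beta} and Lemma \ref{lem:embed}.

To prove (a), we apply Lemma \ref{lem:step} with $X=X_s$ and $D=\varphi(\cD_s)$. We take $X'=X_{s+1}$ if $s<s^*$, and $X'=\Gamma$ if $s=s^*$. The size conditions hold because $|\cX|,|\cD|\leq\lambda^{214}$.

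By (E1), $|X\cap(X+a)|$ counts the ordered pairs in $\cX_s$ whose sum is mapped to $a$. A sum of two rows, or of two columns, arises from twice as many ordered pairs as the size of their overlap. A sum of weight four arises from at most $4$ ordered pairs.

If $a$ is the image of a linked pair, Lemma \ref{lem:array}(a) and (E3) thus show that $X\cap(X+a)$ is spanning and has at least $4\sigma\geq1.4\tau$ points. The same then holds for $a=0$. If $a\notin D$, at most $32$ sums are mapped to $a$, and none of them lies in $\cD_s$. By (E1), at most one of them is the sum of $\star_i$ and a pattern of copy $i$, for any $i$. So $|X\cap(X+a)|\leq2\sigma+128\leq0.8\tau$. This verifies (i) and (ii).

Let $s<s^*$. By (E1), $n_D(x)$ counts the pairs in $\cX_s\times\cD_s$ whose sum is mapped to $x$. The number of pairs whose sum is a given cell is the support of that cell. Every other sum consists of three rows and a column, or three columns and a row, and arises from at most $3$ pairs. By Lemma \ref{lem:array}(b) and (E2), we get $n_D(x)\geq R\geq3t\tau$ on $X_{s+1}$, and $n_D(x)\leq96\leq\tau/(5t)$ elsewhere.

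Let $s=s^*$. For every $x\in\Gamma$ and every copy $i$, (E4) gives $\mathsf c,\mathsf c',\mathsf c''\in K$ with $x=\varphi(\star_i+\mathsf c)+\varphi(\mathsf c'+\mathsf c'')$. The first term lies in $X$ and the second in $D$. The first terms are distinct for distinct $i$, so $n_D(x)\geq R$. This verifies (iii) in both cases, and proves (a).

For (c), (B1) gives $|\Gamma|\,\E f_s=|X_s|\pm\epsilon$, with $\epsilon=\eta|\Gamma|$, and $\ip{f_s}{f_{s'}}\geq-\eta$. It remains to show that $|\Gamma|\ip{f_s}{q}\leq|X_s|-2+\epsilon$ for quadratic $q\neq\one$. The image of a block is a subset $A_1+A_2$ of $X_s$, with $A_1$ and $A_2$ spanning, and it is a disjoint union of $R$ translates of $A_2$.

Suppose that $q$ depends only on $x\in\Gamma$. If $q=1$ on $A_1+A_2$, then its alternating form vanishes on $(A_1+A_1)\times(A_2+A_2)$, and hence everywhere. Then $q$ is affine and equals $1$ on a spanning set, which forces $q=\one$. So $q$ takes the value $-1$ on $X_s$, and the bound follows.

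Otherwise, the points $x$ for which $q(x,\cdot)$ is constant form a proper flat or the empty set. At least $R$ points of $X_s$ lie outside this set, and $\E_wq(x,w)\leq1/2$ at each of them. By (B1), $|\Gamma|\ip{f_s}{q}\leq|X_s|-R/2+2t\tau\leq|X_s|-2$.
\end{proof}

\subsection{Long Runs, Noise and Hardness}
We first turn circuits into networks. Consider a Boolean circuit computing a map $\Phi:\{0,1\}^k\to\{0,1\}^k$. Replace each wire by two wires, carrying its value and the complement, so that only two-input AND and OR gates are needed \cite{goldschlager}. Insert identity gates to make the circuit layered, with even depth $\Delta\ge2$, and identify the last layer with layer $0$.

The wires become variables, whose phase is the parity of their layer. An AND gate becomes one clause. An identity gate becomes a clause with a repeated input, and an OR gate becomes two such clauses. One further clause copies the first bit of layer $0$ to the halting variable. The network has size polynomial in that of the circuit. If $Z_0$ encodes $\zeta\in\{0,1\}^k$, then $Z_{i\Delta}$ encodes $\Phi^i(\zeta)$. Thus $s^*=i\Delta+1$, where $i$ is the first index for which the first bit of $\Phi^i(\zeta)$ is $1$.

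\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Phi$ add one modulo $2^k$, with the first bit most significant, and let $\zeta=0$. The network has size $n=k^{O(1)}$, so Theorem \ref{thm:sim} applies with $k=\lceil N^\alpha\rceil+1$, for a small constant $\alpha>0$. The decoder first reaches $\one$ at time $T=s^*+1\geq2^{k-1}$. Each word determines the next, so the words on this path are distinct. This proves (i).

If we omit the clause that feeds the halting variable, then $f_{2^k\Delta}=f_0$, while the words $f_{i\Delta}$ for $0\leq i<2^k$ are distinct. This proves (ii). The claims about the number of errors and the nearest codeword follow from Theorem \ref{thm:sim}(c).

Now let $\theta:=1-2p$, and let $L_b$ and $\mathcal B$ witness $f_0\Rightarrow_\gamma f_1$. Consider the quantities
\[
\ip{\partial_b\widetilde f}{L}\ \ (b\neq0,\ L\text{ affine}),\qquad\E_b[L_b(x)\widetilde f(x+b)]\ \ (x\in\F_2^m),\qquad\ip{\widetilde f}{q}\ \ (q\text{ quadratic}).
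\]
Their expectations are $\theta^2$, $\theta$ and $\theta$ times the corresponding values for $f_0$. Each is an average of at least $N/2$ independent variables in $[-1,1]$; for the first kind, group $x$ with $x+b$. By Hoeffding's inequality, each deviates from its expectation by more than $N^{-1/4}$ with probability at most $2e^{-\sqrt N/4}$. There are $2^{O(m^2)}$ quantities, so with probability tending to $1$, none deviates by this much.

In that event, since $\gamma\geq N^{-1/20}$, the word $\one$ is still the unique nearest codeword, and the FHT decoder still returns $L_b$ for $b\notin\mathcal B$. The sum in \eqref{eq:agg}, multiplied by $f_1(x)/N$, is then at least $\theta\gamma-N^{-1/4}-2\gamma^2$. This is positive for large $m$, because $\gamma\leq1/n$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
A run that has not stopped within $2^N$ iterations never stops, and this many iterations can be carried out in polynomial space.

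For hardness, take a polynomial-space Turing machine and an input. Let $\Phi$ be the transition map on configurations, encoded so that the first bit marks acceptance and halted configurations are fixed. Let $\zeta$ be the initial configuration. Theorem \ref{thm:sim}, with $m=\lceil C\log_2n\rceil$, produces $f_0$ in polynomial time. If the machine accepts, the decoder reaches $\one$ and stops. Otherwise $s^*=\infty$, and $f_{s+1}\neq f_s$ for all $s$ by Theorem \ref{thm:sim}(b), so the decoder never stops.
\end{proof}

\section{Extension to Higher-Order RM Codes}\label{sec:higher}
We now place a slow second-order word on a subspace, and leave the rest of the received word free of errors. Let $m_0:=m-r+2$ and $N_0:=2^{m_0}=4d$. Let $f_0,\dots,f_T$ be the path constructed in the proof of Theorem \ref{thm:main}(i) for $\RM(m_0,2)$, and set $f_s:=\one$ for $s>T$.

An \emph{$e$-copy} of $f_s$ is a word on $\F_2^{m_0+e}$ that equals $f_s$ on a subspace $F$, identified linearly with $\F_2^{m_0}$, and equals $1$ outside $F$. The following proposition says that each level of the recursion multiplies the number of second-order steps by $M$.

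\begin{proposition}\label{prop:copy}
On an $e$-copy of $f_s$, the RPA decoder for $\RM(m_0+e,e+2)$ with cap $M\ge1$ returns the corresponding $e$-copy of $f_{s+M^{e+1}}$, however ties are broken.
\end{proposition}

The case $e=1$ needs a helper lemma.

\begin{lemma}\label{lem:half}
Let $f$ equal $g$ on a linear hyperplane $H$, and equal $1$ outside $H$. Suppose that $g$ has a unique nearest affine word $\ell$. Then $f\to q$, where $q$ is the quadratic word that equals $\ell$ on $H$ and $1$ outside $H$.
\end{lemma}
\begin{proof}
The $|H|$ projections along $b\notin H$ are copies of $g$, and are decoded to $\ell$. They cast a majority of the votes at each $x\in H$, all equal to $\ell(x)$. At $x\notin H$, their votes sum to $|H|\ip g\ell>0$. It suffices to show that for $b\in H\setminus\{0\}$, the estimate $\widehat g_b$ equals $1$ outside $H$.

One of the two affine words that equal $1$ outside $H$ has inner product at least $1/2$ with $\partial_bf$. An affine word $L$ other than these two can reach $1/2$ only if it is non-constant on $H$ and equals $\partial_bg$ there. In that case $x\mapsto L(x)\ell(x+b)$ would be a second nearest affine word to $g$, contrary to the hypothesis.
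\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:copy}]
We use induction on $e$. The case $e=0$ holds because the relation $\to$ is unaffected by linear changes of coordinates. For $e\geq1$, it suffices to show that one iteration produces the $e$-copy of $f_{s'}$, where $s'=s+M^e$.

For $b\notin F$, the projection along $b$ is an $(e-1)$-copy of $f_s$, carried by the image of $F$. By the induction hypothesis, it is decoded to the $(e-1)$-copy of $f_{s'}$. These directions form a strict majority of the non-zero directions, and they all vote $f_{s'}(x)$ at $x\in F$.

Now let $x\notin F$. Every direction outside $F\cup(F+x)$ votes $1$. For $e\geq2$, these directions form a strict majority, and we are done.

For $e=1$, the votes of the directions $b\notin F$ sum to $N_0\ip{f_s}{f_{s'}}$, which is at least $-N_0/4$ by Theorem \ref{thm:sim}(c). For $b\in F\setminus\{0\}$, the projection equals $\partial_bf_s$ on the hyperplane $F/\{0,b\}$, and equals $1$ outside it. For at least $3N_0/4$ of these directions, $\partial_bf_s$ has a unique nearest affine word. This follows from (M1) if $s<T$, and is immediate if $f_s=\one$. By Lemma \ref{lem:half}, the recursive call for such a direction returns a word that equals $1$ outside the hyperplane, so its vote at $x$ is $1$. The votes at $x$ hence sum to at least $3N_0/4-N_0/4-N_0/4>0$.
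\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
Take an $(r-2)$-copy of $f_0$. It has fewer than $N_0/2=2d$ errors, and $T\geq2^{N_0^\alpha}\geq2^{d^\alpha}$. By Proposition \ref{prop:copy}, the decoder returns a copy of $f_{M^{r-1}}$, which equals $\one$ exactly when $M^{r-1}\geq T$.

It remains to check that $\one$ is a nearest codeword. Let $F'$ be a complement of $F$, and map each word $g$ to the word $x\mapsto\prod_{u\in F'}g(x+u)$ on $F$. This map does not increase Hamming distances. It is a composition of $r-2$ projections, so it sends $\RM(m,r)$ into $\RM(m_0,2)$, and it sends our word to $f_0$. The distance from our word to any codeword is therefore at least the distance from $f_0$ to $\RM(m_0,2)$, which is the number of errors in our word.
\end{proof}

\section{Conclusion and Future Work}
We showed that hard-decision RPA decoding with one-dimensional projections can iterate an arbitrary Boolean circuit, using a second-order RM code whose blocklength is polynomial in the circuit size. It follows that, for large blocklengths, no polynomial cap on the iterations recovers every word that the uncapped second-order decoder takes to its ML codeword. In particular, an analysis of many iterations cannot rest on a potential function that improves at every step on every word, unless the update schedule is changed.

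It would be interesting to find the least error weight at which superpolynomially long runs appear; for fixed order, it lies between $d/2$ and $2d$. Other open problems are to determine the best exponent $\alpha$, and to decide whether similar runs exist for projections along higher-dimensional subspaces or for soft-decision RPA decoding.

\begin{thebibliography}{99}
\bibitem{reed} I.~Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, 1954.
\bibitem{muller} D.~E.~Muller, ``Application of Boolean algebra to switching circuit design and to error detection,'' \emph{Trans. IRE Prof. Group Electron. Comput.}, vol.~EC-3, 1954.
\bibitem{kud} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed-Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
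\bibitem{reeves} G.~Reeves and H.~D.~Pfister, ``Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{abbesandon} E.~Abbe and C.~Sandon, ``A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. FOCS}, 2023.
\bibitem{sp} V.~M.~Sidel'nikov and A.~S.~Pershakov, ``Decoding of Reed-Muller codes with a large number of errors,'' \emph{Probl. Peredachi Inf.}, vol.~28, 1992.
\bibitem{dumer} I.~Dumer, ``Recursive decoding and its performance for low-rate Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{rpa} M.~Ye and E.~Abbe, ``Recursive projection-aggregation decoding of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{rl} V.~A.~Rameshwar and V.~Lalitha, ``An analysis of RPA decoding of Reed-Muller codes over the BSC,'' arXiv:2412.08129, 2024.
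\bibitem{frl} D.~Fathollahi, V.~A.~Rameshwar, and V.~Lalitha, ``On the error probability of RPA decoding of Reed-Muller codes over BMS channels,'' arXiv:2601.09581, 2026.
\bibitem{zch} B.~Zhang, F.~Chen, and Q.~Huang, ``Coset error pattern in projection-aggregation decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.
\bibitem{rk} S.~P.~S.~Rathore and N.~Kashyap, ``RPA decoding with few subspace projections for correcting structured error patterns in RM codes,'' arXiv:2610.16240, 2026.
\bibitem{lrg} J.~Li, M.~R\"ubenacke, and W.~J.~Gross, ``Density evolution of soft-decision collapsed projection-aggregation decoding for Reed-Muller codes over the BIAWGN channel,'' arXiv:2607.09602, 2026.
\bibitem{vattani} A.~Vattani, ``$k$-means requires exponentially many iterations even in the plane,'' \emph{Discrete Comput. Geom.}, vol.~45, 2011.
\bibitem{amr} D.~Arthur, B.~Manthey, and H.~R\"oglin, ``Smoothed analysis of the $k$-means method,'' \emph{J. ACM}, vol.~58, 2011.
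\bibitem{go} E.~Goles and J.~Olivos, ``Periodic behaviour of generalized threshold functions,'' \emph{Discrete Math.}, vol.~30, 1980.
\bibitem{orponen} P.~Orponen, ``The computational power of discrete Hopfield nets with hidden units,'' \emph{Neural Comput.}, vol.~8, 1996.
\bibitem{gmst} E.~Goles, P.~Montealegre, V.~Salo, and I.~T\"orm\"a, ``PSPACE-completeness of majority automata networks,'' \emph{Theoret. Comput. Sci.}, vol.~609, 2016.
\bibitem{fs} J.~Fearnley and R.~Savani, ``The complexity of the simplex method,'' in \emph{Proc. STOC}, 2015.
\bibitem{mws} F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1978.
\bibitem{ss} M.~Sipser and D.~A.~Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{dg} P.~Delsarte and J.-M.~Goethals, ``Alternating bilinear forms over $GF(q)$,'' \emph{J. Combin. Theory Ser. A}, vol.~19, 1975.
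\bibitem{donnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{willshaw} D.~J.~Willshaw, O.~P.~Buneman, and H.~C.~Longuet-Higgins, ``Non-holographic associative memory,'' \emph{Nature}, vol.~222, 1969.
\bibitem{br} M.~Bellare and J.~Rompel, ``Randomness-efficient oblivious sampling,'' in \emph{Proc. FOCS}, 1994.
\bibitem{goldschlager} L.~M.~Goldschlager, ``The monotone and planar circuit value problems are log space complete for P,'' \emph{SIGACT News}, vol.~9, 1977.
\end{thebibliography}
\end{document}
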